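# EXACT RATES OF STRONG UNIFORM CONSISTENCY FOR MULTIVARIATE DENSITY ESTIMATORS WITH IRREGULAR KERNELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $f_n$ be the kernel estimator, with bandwidth $a_n$, of a bounded density $f$ on $\mathbf R^d$. The kernel $K$ may be any bounded Borel function with $0<\int K^2<\infty$ that vanishes, or is of VC type, outside some cube. No regularity is required inside the cube. We prove that if $a_n\to0$ and $na_n^d/\log a_n^{-1}\to\infty$, then

$$na_n^d\sup_{t\in\mathbf R^d}|f_n(t)-Ef_n(t)|\sim\|K\|_2\sqrt{2\lambda_n\log a_n^{-d}}+M_K(\lambda_n),\qquad \lambda_n=\|f\|_\infty na_n^d,$$

in probability, and almost surely if also $\log n=O(\log a_n^{-1})$. Here $M_K(\lambda)$ is the expected local supremum of a centered Poisson shot noise of intensity $\lambda$. When the last condition is weakened to $\log a_n^{-1}/\log\log n\to\infty$, we find exact almost sure upper and lower envelopes. For these kernels and bandwidths, this gives necessary and sufficient conditions for the law of the logarithm of Giné and Guillou, in which only the first term appears. The second term can change the constant, or the rate, even for continuous compactly supported probability kernels.

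*MSC:* primary 62G07, 60F15; secondary 62G20, 60G55

*Keywords:* Kernel density estimators; Law of the logarithm; Irregular kernels; Poisson shot noise

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^d$ with a common bounded density $f$. Given a kernel $K$ and bandwidths $a_n\to0$, put

$$f_n(t)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big),\qquad \bar f_n=Ef_n,\qquad \|f_n-\bar f_n\|_\infty=\sup_{t\in\mathbf R^d}|f_n(t)-\bar f_n(t)|.\tag{1.1}$$

Stute [15,16] determined the exact almost sure size of the standardized deviation on compact sets. On the whole space, Giné and Guillou [9, Theorem 3.3], and Deheuvels [3] for $d=1$, proved that

$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\|f_n-\bar f_n\|_\infty=\|K\|_2\|f\|_\infty^{1/2}\quad\text{a.s.}\tag{1.2}$$

In [9] the density is uniformly continuous. The kernel has compact support, is nonnegative or has integral one, and its translates and dilates form a VC class. The sequences $a_n$ and $na_n^d$ are monotone, $na_n^d/\log a_n^{-1}\to\infty$ and $\log a_n^{-1}/\log\log n\to\infty$. The purpose of this article is to find what replaces (1.2) when the kernel has no local regularity at all.

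The limit (1.2) has been extended to weighted norms [10], to functional laws [14] and to ranges of bandwidths [19,20]. Bounds up to constants are known for wider ranges of bandwidths and for distributions without a bounded density [8,12]. All these exact laws assume polynomial entropy. Mason [14, Remarks 2 and 3] observes that polynomial bracketing entropy would serve as well, and leaves open whether less is enough. For Riemann integrable kernels there are consistency theorems [5] and upper bounds [21], but we know of no exact rates.

It turns out that a second term is needed. For a bounded, compactly supported Borel kernel and a homogeneous Poisson process $\Pi_\lambda$ of intensity $\lambda$, let

$$M_K(\lambda)=E\sup_{t\in[0,1]^d}\Big|\sum_{x\in\Pi_\lambda}K(t-x)-\lambda\int K\Big|.\tag{1.3}$$

Our main result, Theorem 3.3, shows that if $a_n\to0$, $na_n^d/\log a_n^{-1}\to\infty$ and $\|K\|_2>0$, then

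$$\|f_n-\bar f_n\|_\infty\sim\|K\|_2\sqrt{\frac{2\|f\|_\infty\log a_n^{-d}}{na_n^d}}+\frac{M_K(\|f\|_\infty na_n^d)}{na_n^d}\tag{1.4}$$

in probability, and almost surely when $\log n=O(\log a_n^{-1})$. For the remaining bandwidths allowed in [9], the right side of (1.4) is the exact almost sure lower envelope, and the theorem gives the exact upper envelope as well. Square integrable tails of VC type may be added to the kernel. Neither continuity of $f$ nor monotonicity of the bandwidths is assumed.

For kernels of VC type the second term is negligible, so (1.2) is a special case. More generally, Corollary 3.4 says exactly when (1.2) holds. If $a_n=n^{-\alpha/d}$ with $0<\alpha<1$, the condition is $M_K(\lambda)=o(\sqrt{\lambda\log\lambda})$, whatever $\alpha$ and the bounded density may be. We have no closed formula for $M_K$ in general. In Section 4 we bound it by a modulus of $K$ and compute it asymptotically for an explicit family of continuous kernels.

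A variance term and an expected supremum also govern the law of the iterated logarithm in Banach spaces (Ledoux and Talagrand [13]; see Arcones [1] for triangular arrays). There the general estimates place the upper limit between the maximum and the sum of the two terms (Einmahl and Li [6]). The point of (1.4) is that here the sum is always attained. Our upper bound rests on Bousquet's form [2] of Talagrand's inequality [17]. For the lower bound we use Poissonization and disjoint windows, as in [4,7], together with two further steps. An average over translations replaces the continuity of $f$, and Cramér's change of measure produces the first term without diminishing the second.

## 2. The general upper bound

We first collect the inequalities that will be needed. Write $|x|=\max_i|x_i|$ for $x\in\mathbf R^d$, $|D|$ for the volume of a set $D$, and $Q=[0,1]^d$. A *Borel class* is a family $\mathcal G=\{g_\theta\}$, indexed by a Borel subset of a Euclidean space, such that $(\theta,x)\mapsto g_\theta(x)$ is Borel. Suprema over such classes are universally measurable, and all measures are taken to be completed. If $\Pi_\mu$ is a Poisson process with finite intensity measure $\mu$, set

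$$S_n(g)=\sum_{i=1}^n\big(g(X_i)-Eg(X)\big),\qquad Z_\mu(g)=\sum_{x\in\Pi_\mu}g(x)-\int g\,d\mu .$$

We write $Z_\lambda$ when $\mu$ is $\lambda$ times Lebesgue measure on a bounded set outside which the functions vanish. In Theorem 2.1 and in (2.6) the law of $X$ may be arbitrary.

THEOREM 2.1 (Bousquet [2]). – *Let $\mathcal G$ be a Borel class with $|g|\le U$ for all $g\in\mathcal G$. Let either $Y=\sup_gS_n(g)$ and $V\ge n\sup_gEg^2(X)$, or $Y=\sup_gZ_\mu(g)$ and $V\ge\sup_g\int g^2d\mu$. Then, for $x>0$,*

$$\Pr\big\{Y>EY+\sqrt{2Vx}+\sqrt{8Ux\,EY}+Ux\big\}\le e^{-x}.\tag{2.1}$$

*Proof.* – The usual statement is for countable classes, which is not enough here, so we start from the abstract form [2, Theorem 2.1]. Let $\tilde Y,Y_k,Y_k'$ be bounded measurable functions of $X_1,\dots,X_n$, with $Y_k$ not depending on $X_k$, and let $E_k$ denote integration in $X_k$. That theorem states that if

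$$Y_k'\le \tilde Y-Y_k\le u,\qquad \sum_k(\tilde Y-Y_k)\le \tilde Y,\qquad E_kY_k'\ge0,\qquad \sum_kE_k(Y_k')^2\le \tilde V,$$

then $\Pr\{\tilde Y\ge E\tilde Y+(2(\tilde V+2uE\tilde Y)x)^{1/2}+ux/3\}\le e^{-x}$.

Put $h_\theta=\varepsilon\lceil(g_\theta-Eg_\theta(X))/\varepsilon\rceil$, $\tilde Y=\max_\theta\sum_ih_\theta(X_i)$ and $Y_k=\max_\theta\sum_{i\ne k}h_\theta(X_i)$. The maxima are attained because the sums take finitely many values. By the Jankov–von Neumann theorem [11, Theorem 18.1], applied on each level set of $Y_k$, there is a universally measurable maximizer $\theta_k$ for $Y_k$ that does not depend on $X_k$. With $Y_k'=h_{\theta_k}(X_k)$, the conditions hold for $u=2U+\varepsilon$ and $\tilde V=(\sqrt V+\varepsilon\sqrt n)^2$. Letting $\varepsilon\to0$ gives (2.1) for $S_n$.

For $Z_\mu$, apply this to $n$ variables that have law $\mu/n$ on $\mathbf R^d$ and put their remaining mass at an extra point where all $g$ vanish. As $n\to\infty$ their point process tends to $\Pi_\mu$ in total variation. The suprema are uniformly integrable, being at most $U$ times the number of points plus a constant. □

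Suppose $Y_1,\dots,Y_k$ are variables of this kind with the same $U$ and $V$, any joint law, and $EY_j\le s$. A union bound, integration of (2.1) and Jensen's inequality give

$$E\max_{j\le k}Y_j\le s+\sqrt{2V\ell}+\sqrt{8Us\ell}+U\ell,\qquad \ell=1+\log k.\tag{2.2}$$

Likewise,

$$E|Y-EY|=2E(Y-EY)_+\le2\big(\sqrt{2V}+\sqrt{8U\,EY}+U\big).\tag{2.3}$$

The next two lemmas are standard. For the second, compare [4].

LEMMA 2.2. – *For a uniformly bounded Borel class, let $\mathcal E(\mu,\mathcal G)=E\sup_{g\in\mathcal G}Z_\mu(g)$. If $\rho$ is Borel and $0\le\rho\le1$, then*

$$0\le\mathcal E(\mu,\rho\mathcal G)\le\mathcal E(\rho\mu,\mathcal G)\le\mathcal E(\mu,\mathcal G).\tag{2.4}$$

*Proof.* – Construct $\Pi_{\rho\mu}$ by keeping each point $x$ of $\Pi_\mu$ with probability $\rho(x)$. The deleted points are independent of the kept ones. Hence $E[Z_{\rho\mu}(g)\mid\Pi_\mu]=Z_\mu(\rho g)$ and $E[Z_\mu(g)\mid\Pi_{\rho\mu}]=Z_{\rho\mu}(g)$. Apply Jensen's inequality. □

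LEMMA 2.3. – *Let $P$ be the law of $X$ and let $P(D)\le1/2$. The probability of an event determined by the points of $X_1,\dots,X_n$ that fall in $D$ is at most four times its probability for $\Pi_{nP}$.*

*Proof.* – Given that $D$ contains $k$ points, the two configurations in $D$ have the same law. Let $\nu$ and $\nu'$ be Poisson variables with means $n$ and $n(1-P(D))$. The ratio of the binomial to the Poisson probability of $k$ is $\Pr\{\nu'=n-k\}/\Pr\{\nu=n\}$. The numerator is at most $(n/2)^{-1/2}$ by Fourier inversion, and the denominator is at least $(e\sqrt n)^{-1}$ by Stirling's formula. □

For a function $H$, put $H_{t,b}(x)=H((t-x)/b)$. A Borel function $H$ with $|H|\le U$ is *of VC type* if there are $A\ge3\sqrt e$ and $v\ge1$ such that the covering numbers of $\mathcal F=\{H_{t,b}:t\in\mathbf R^d,\ b>0\}$ satisfy

$$N(\mathcal F,L_2(\nu),\tau U)\le(A/\tau)^v\tag{2.5}$$

for all probability measures $\nu$ and all $0<\tau<1$. Cubes form a VC class. Therefore the product of such an $H$ with the indicator of $\{|x|\le R\}$, or of its complement, is of VC type with constants independent of $R$. By [9, Theorem 2.1 and (2.1′)], if $\mathcal G\subset\mathcal F$ is a Borel class, $\sup_{\mathcal G}Eg^2(X)\le\sigma^2$ and $0<\sigma\le U$, then

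$$E\sup_{g\in\mathcal G}|S_n(g)|\le C_1\Big[vU\log\frac{AU}\sigma+\sqrt{vn\sigma^2\log\frac{AU}\sigma}\Big]\tag{2.6}$$

with a universal constant $C_1$.

We now state the hypotheses.

- **(K)** $K$ is Borel, $|K|\le U$, $0<\|K\|_2<\infty$, and $K\mathbf 1_{\{|x|>R_0\}}$ is of VC type for some $R_0$.
- **(D)** The essential supremum $\|f\|_\infty$ is finite. We use a Borel version with $0\le f\le\|f\|_\infty$.
- **(W)** $0<a_n<1$, $a_n\to0$ and $na_n^d/\log a_n^{-1}\to\infty$.
- **(W′)** (W) holds and $\log a_n^{-1}/\log\log n\to\infty$.

Condition (K) covers all bounded Borel kernels with compact support and $\|K\|_2>0$. It also covers all kernels with $\|K\|_2>0$ that satisfy condition $(K_1)$ of [9], such as the Gaussian kernel.

Suppose that $K$ is bounded and Borel and vanishes for $|x|>R$, with $R$ a positive integer. Let $I=[-R,R+1]^d$. For a nonempty Borel set $\Gamma\subset[1/2,1]$ define

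$$M_K(\lambda,\Gamma)=E\sup_{t\in Q,\ r\in\Gamma}|Z_\lambda(K_{t,r})|,\qquad M_K(\lambda)=M_K(\lambda,\{1\}).\tag{2.7}$$

All these functions $K_{t,r}$ vanish outside $I$. The quantity $M_K(\lambda,\Gamma)$ is a seminorm in $K$, and Lemma 2.2 with constant $\rho$ shows that

$$M_K(\lambda,\Gamma)\ \text{is nondecreasing in }\lambda,\qquad M_K(\lambda,\Gamma)/\lambda\ \text{is nonincreasing and at most }2U|I|.\tag{2.8}$$

If $\nu$ is the number of Poisson points in $I$, these points are independent uniform variables $\xi_i$ on $I$, and

$$Z_\lambda(g)=\sum_{i\le\nu}\big(g(\xi_i)-Eg(\xi_1)\big)+(\nu-\lambda|I|)Eg(\xi_1).\tag{2.9}$$

So (2.6) with $\sigma=U$ yields

$$M_K(\lambda,[1/2,1])=O(\sqrt\lambda)\quad\text{for compactly supported $K$ of VC type.}\tag{2.10}$$

For a general kernel satisfying (K), put $K^R=K\mathbf 1_{\{|x|\le R\}}$ and define $M_K=M_{K^{R_0}}$. By (2.10), replacing $R_0$ by any larger number changes $M_K$ by $O(\sqrt\lambda)$, uniformly in $\Gamma$. This will always be negligible.

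The quantities to be compared are

$$\Delta_n=na_n^d\|f_n-\bar f_n\|_\infty,\qquad G_n=\|K\|_2\sqrt{2\lambda_nL_n},\qquad M_n=M_K(\lambda_n),\tag{2.11}$$

where $\lambda_n=\|f\|_\infty na_n^d$ and $L_n=\log a_n^{-d}$. We write $\Delta_n(H)$ when the kernel is $H$. Note that (1.2) means $\Delta_n/G_n\to1$ a.s.

For the upper envelope, partition the positive integers into the finite *blocks*

$$B(n)=\big\{m:\ \lfloor\log^2m\rfloor=\lfloor\log^2n\rfloor,\ \lfloor\log^2a_m\rfloor=\lfloor\log^2a_n\rfloor\big\}.$$

As $n\to\infty$, both $m/n$ and $a_m/a_n$ tend to $1$ uniformly in $m\in B(n)$. For large $n$ set

$$b_n=\max_{m\in B(n)}a_m,\qquad \Gamma_n=\{a_m/b_n:m\in B(n)\},\qquad M_n^*=M_K(\lambda_n,\Gamma_n).\tag{2.12}$$

Then $1\in\Gamma_n$, $\min\Gamma_n\to1$ and $M_n\le M_n^*$. If $L_B$ denotes the value of $\log b_n^{-d}$ on the block $B$, then (W′) implies

$$\sum_Be^{-cL_B}<\infty\quad\text{for all }c>0.\tag{2.13}$$

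Indeed, the block with labels $(k,l)$ has $L_B\ge\sqrt l$, and $L_B/\log k\to\infty$ as $k\to\infty$. Its term is therefore at most $k^{-2}e^{-c\sqrt l/2}$ for large $k$.

The main estimates concern a single sample size $n$, a number $0<a<1$ and a nonempty finite set $\Gamma\subset[1/2,1]$. For these we write

$$\Delta_K(n,a,\Gamma)=\sup_{t\in\mathbf R^d,\ r\in\Gamma}|S_n(K_{t,ra})|,\qquad \lambda=\|f\|_\infty na^d,\qquad L=\log a^{-d},$$

$$G=\|K\|_2\sqrt{2\lambda L},\qquad M=M_K(\lambda,\Gamma),\qquad T=G+M.$$

*Eventually* will mean: whenever $L$ and $\lambda/L$ are large enough. The thresholds, the constants $c,C$ and the $o(\cdot)$ terms do not depend on $n$, $a$ or $\Gamma$. Observe that

$$\log n=L+\log(\lambda/\|f\|_\infty)=o(\sqrt{\lambda L})=o(\lambda).\tag{2.14}$$

PROPOSITION 2.4. – *Assume (K) and (D), with $K$ compactly supported, and let $0<\varepsilon<1/4$. Eventually,*

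$$\Pr\{\Delta_K(n,a,\Gamma)>(1+2\varepsilon)T\}\le e^{-\varepsilon L}.$$

*Proof.* – For $j\in\mathbf Z^d$, let $D_j$ be the supremum restricted to $t\in a(j+Q)$. It depends only on the sample points in $I_j=a(j+I)$. The numbers $p_j=\Pr\{X\in I_j\}$ satisfy $\sum_jp_j=|I|$, and eventually they are all at most $1/2$.

Consider first the indices with $p_j<n^{-3}$. Outside an event of probability at most $\sum n^2p_j^2\le|I|/n$, each of these windows holds at most one point. Then $D_j\le U+Unp_j\le2U<T$ for all of them.

There are at most $|I|n^3$ other indices. For these, Lemma 2.3 and a change of variables give $\Pr\{D_j>y\}\le4\Pr\{Y_j>y\}$, where

$$Y_j=\sup_{t\in Q,\ r\in\Gamma}|Z_{\mu_j}(K_{t,r})|,\qquad \mu_j(dx)=\lambda\,\frac{f(a(j+x))}{\|f\|_\infty}\,dx\quad\text{on }I.$$

By Lemma 2.2, $EY_j\le M$. In Theorem 2.1 we may take $V=\lambda\|K\|_2^2u_j$, where

$$u_j=\min\Big(1,\frac{U^2np_j}{\lambda\|K\|_2^2}\Big),\qquad \sum_ju_j\le Ce^L.$$

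Let $x_0=\varepsilon^2T/(16U)$ and $x=\min(x_0,(1+\varepsilon)^2L/u_j)$. Then $\sqrt{2Vx}\le(1+\varepsilon)G$ and $\sqrt{8UxM}+Ux\le\varepsilon T$. Since $e^{-s/u}\le ue^{-s}$ for $s\ge1$ and $0<u\le1$, we obtain

$$\Pr\{Y_j>(1+2\varepsilon)T\}\le e^{-x_0}+u_je^{-(1+2\varepsilon)L}.$$

The total probability is thus at most $C(n^{-1}+n^3e^{-x_0}+e^{-2\varepsilon L})$. Eventually $x_0\ge4\log n$, by (2.14), and $n^{-1}\le a^d=e^{-L}$. The result follows. □

PROPOSITION 2.5. – *Assume (K) and (D). There is a constant $C_0$ such that, if $R\ge R_0$, $\varepsilon>0$ and $\|K-K^R\|_2\le\varepsilon$, then eventually*

$$\Pr\big\{\Delta_{K-K^R}(n,a,\Gamma)>C_0\varepsilon\sqrt{\lambda L}\big\}\le e^{-L}.$$

*Proof.* – Use (2.6) with $\sigma^2=\varepsilon^2\|f\|_\infty a^d$, recalling that $A$ and $v$ do not depend on $R$. Eventually $\log(AU/\sigma)\le L$, and the expectation is at most $2C_1\varepsilon\sqrt{v\lambda L}$. Then apply Theorem 2.1 with $V=\varepsilon^2\lambda$ and $x=L$. Its last two terms are $o(\sqrt{\lambda L})$. □

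THEOREM 2.6. – *Under (K), (D) and (W′),*

$$\limsup_{n\to\infty}\frac{\Delta_n}{G_n+M_n^*}\le1\quad\text{a.s.}$$

*Proof.* – Let $B$ be a block with least element $p$ and largest element $q$, and let $b$ and $\Gamma$ be the values of $b_n$ and $\Gamma_n$ on it. For a bounded, square integrable Borel function $H$ and $y=\|H\|_2(2(q-p)\|f\|_\infty b^d)^{1/2}$, Ottaviani's argument gives

$$\Pr\Big\{\max_{m\in B}\Delta_m(H)>x+y\Big\}\le2\Pr\{\Delta_H(q,b,\Gamma)>x\}.\tag{2.15}$$

To see this, stop at the first $m\in B$ with $\Delta_m(H)>x+y$. Given $X_1,\dots,X_m$, fix $g=H_{t,a_m}$ with $|S_m(g)|>x+y$. By Chebyshev's inequality, $|S_q(g)-S_m(g)|\le y$ with conditional probability at least $1/2$.

Uniformly in $n\in B$, we have $y=o(\sqrt{\lambda_n})$. By (2.8), the value of $T$ for $(q,b,\Gamma)$ is asymptotic to $G_n+M_n^*$. For compactly supported $K$, the theorem now follows from Proposition 2.4, (2.13), (2.15) and the Borel–Cantelli lemma.

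In the same way, Proposition 2.5 gives

$$\limsup_{n\to\infty}\frac{\Delta_n(K-K^R)}{\sqrt{\lambda_nL_n}}\le C_0\varepsilon\quad\text{a.s., if } R\ge R_0\text{ and }\|K-K^R\|_2\le\varepsilon.\tag{2.16}$$

Replacing $K$ by $K^R$ changes $\Delta_n$ by at most $\Delta_n(K-K^R)$, changes $G_n$ by at most $\varepsilon\sqrt{2\lambda_nL_n}$, and changes $M_n$ and $M_n^*$ by $O(\sqrt{\lambda_n})$. The general case follows on letting $\varepsilon\to0$ and $R\to\infty$. □

## 3. The exact bound

We begin by noting that the size of the cube in (2.7) matters little. Let $K$ be compactly supported and let $\eta=1/k$, with $k\ge2$ an integer. Cover $Q$ by $k^d$ translates of $\eta Q$, and use stationarity, (2.2) and (2.8). This gives, for $\lambda\ge1$,

$$M_K(\lambda,\Gamma)\le\max_{\pm}\ E\sup_{t\in\eta Q,\ r\in\Gamma}\big(\pm Z_\lambda(K_{t,r})\big)+C_\eta\sqrt\lambda.\tag{3.1}$$

On the other hand, translations and dilations are continuous in $L_2$. So when $\eta$ is small, all $K_{t,r}$ with $t\in\eta Q$ and $1-\eta\le r\le1$ are close in $L_2$ to $g_0=K_{0,1}$. Thus a single perturbation of the intensity, in the direction $g_0$, raises all the sums $Z_\lambda(K_{t,r})$ by nearly the same amount. This is why the two terms add.

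PROPOSITION 3.1. – *Assume (K) and (D), with $K$ compactly supported, and let $0<\varepsilon<1/4$. There are $\eta,c>0$ such that eventually, for all nonempty finite $\Gamma\subset[1-\eta,1]$,*

$$\Pr\{\Delta_K(n,a,\Gamma)<(1-4\varepsilon)T\}\le4\exp(-ce^{\varepsilon L}).$$

*Proof.* – Choose $\eta=1/k$ so that

$$\int g_0K_{t,r}\ge(1-\varepsilon)\|K\|_2^2\qquad\text{for }t\in\eta Q,\ 1-\eta\le r\le1.\tag{3.2}$$

Let $\mathcal G=\{K_{t,r}:t\in\eta Q,\ r\in\Gamma\}$. For bounded Borel $\rho$ on $I$, put $\Psi(\rho)=E\sup_{g\in\mathcal G}Z_\lambda(\rho g)$. By (3.1), after replacing $K$ by $-K$ if necessary,

$$\Psi(1)\ge M-C\sqrt\lambda.\tag{3.3}$$

For $z\in\mathbf R^d$ and $x\in I$, set $\rho_z(x)=f(z+ax)/\|f\|_\infty$. Call $z$ *good* if

$$\Psi(\rho_z)\ge(1-\varepsilon)\Psi(1)\qquad\text{and}\qquad U^2\int_I(1-\rho_z)\le\varepsilon\|K\|_2^2.\tag{3.4}$$

CLAIM 1. – *Eventually there are at least $ce^L$ good points $z_i$ such that the windows $z_i+aI$ are disjoint and their union has probability at most $1/2$.*

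Let $0<\beta<1$. By Lebesgue's differentiation theorem there is a cube $D$ with $\Pr\{X\in D\}\le1/4$ on which the average of $f$ exceeds $(1-\beta)\|f\|_\infty$. For small $a$ we have $\Pr\{X\in D+aI\}\le1/2$, and

$$\bar\rho(x):=\frac1{|D|}\int_D\rho_z(x)\,dz\ge1-\beta\qquad\text{for every }x\in I.$$

The functional $\Psi$ is subadditive and positively homogeneous. By Lemma 2.2, $0\le\Psi(\rho)\le\Psi(1)$ when $0\le\rho\le1$, and hence $\Psi(1-\bar\rho)\le\beta\Psi(1)$. Fubini's theorem now gives

$$\frac1{|D|}\int_D\Psi(\rho_z)\,dz\ge\Psi(\bar\rho)\ge\Psi(1)-\Psi(1-\bar\rho)\ge(1-\beta)\Psi(1).$$

Since $\Psi(\rho_z)\le\Psi(1)$, Markov's inequality shows that the first condition in (3.4) fails on at most a fraction $\beta/\varepsilon$ of $D$. The second fails on at most a fraction $\beta U^2|I|/(\varepsilon\|K\|_2^2)$. Fix $\beta$ so that both fractions are at most $1/4$.

Take a maximal family of good points of $D$ with disjoint windows. The cubes of side $2(2R+1)a$ centered at these points cover the good part of $D$, which has volume at least $|D|/2$. This proves the claim.

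CLAIM 2. – *Eventually, for every good $z$ and $\mu(dx)=\lambda\rho_z(x)\,dx$ on $I$,*

$$\Pr\Big\{\sup_{g\in\mathcal G}Z_\mu(g)\ge(1-4\varepsilon)T\Big\}\ge\tfrac12e^{-(1-\varepsilon)L}.$$

Put

$$\theta=\frac{(1-\varepsilon)G}{\lambda\|K\|_2^2}=o(1),\qquad \mu'=(1+\theta g_0)\mu.$$

Let $\Pr'$ and $E'$ refer to the law under which the point process $\Pi$ has intensity $\mu'$. By (3.2) and (3.4), for all $g\in\mathcal G$,

$$\int g\,d\mu'-\int g\,d\mu=\theta\lambda\int g_0g\rho_z\ge(1-2\varepsilon)\theta\lambda\|K\|_2^2\ge(1-3\varepsilon)G.\tag{3.5}$$

Let $Y'=\sup_{\mathcal G}(\sum_{x\in\Pi}g(x)-\int g\,d\mu')$. Since $\mu'\ge(1-\theta U)\mu$, Lemma 2.2, (3.3) and (3.4) give

$$E'Y'\ge(1-\theta U)\,\mathcal E(\mu,\mathcal G)\ge(1-\theta U)\Psi(\rho_z)\ge(1-2\varepsilon)M-C\sqrt\lambda.$$

Also $E'Y'\le C\lambda$, so $E'|Y'-E'Y'|\le C\sqrt\lambda$ by (2.3). Combine these bounds with (3.5), Markov's inequality and $\sqrt\lambda=o(G)$. It follows that the event

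$$F=\Big\{\sup_{g\in\mathcal G}\Big(\sum_{x\in\Pi}g(x)-\int g\,d\mu\Big)\ge(1-4\varepsilon)T\Big\}$$

eventually has $\Pr'(F)\ge3/4$.

The log-likelihood ratio of the new law to the old one is

$$\Lambda=\sum_{x\in\Pi}\log(1+\theta g_0(x))-\theta\int g_0\,d\mu.$$

Under $\Pr'$ its variance is $\int\log^2(1+\theta g_0)\,d\mu'=O(L)$, and its mean is

$$\int\big[(1+\theta g_0)\log(1+\theta g_0)-\theta g_0\big]d\mu\le(1+o(1))\frac{\theta^2\lambda\|K\|_2^2}2=(1+o(1))(1-\varepsilon)^2L.$$

So eventually $\Pr'\{\Lambda\le(1-\varepsilon)L\}\ge3/4$. Then $\Pr(F)=E'(e^{-\Lambda}\mathbf 1_F)\ge\frac12e^{-(1-\varepsilon)L}$, which proves the claim.

If $\Delta_K(n,a,\Gamma)<(1-4\varepsilon)T$, then for every $i$ the supremum of $S_n(K_{z_i+at,\,ra})$ over $t\in\eta Q$ and $r\in\Gamma$ is less than $(1-4\varepsilon)T$. Apply Lemma 2.3 to the union of the windows. For the Poisson process these events are independent, and after rescaling they are the complements of the events in Claim 2. The probability is therefore at most $4(1-\frac12e^{-(1-\varepsilon)L})^{ce^L}$. This gives the result after changing $c$. □

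Next we compare the two expected suprema.

PROPOSITION 3.2. – *Under (K), (D) and (W),*

$$M_n\le M_n^*\le(1+o(1))M_n+o\big(\sqrt{\lambda_n\log n}\big).$$

*Proof.* – By the definition of $M_K$, it suffices to treat bounded Borel $K$ with compact support. Given $0<\varepsilon<1$, choose $\eta=1/k\le1/2$ so that $\|K_{t,r}-g_0\|_2\le\varepsilon$ for $t\in\eta Q$ and $1-\eta\le r\le1$. For large $n$, $\Gamma_n\subset[1-\eta,1]$. Put

$$Y_r=\sup_{t\in\eta Q}|Z_{\lambda_n}(K_{t,r}-g_0)|.$$

By (3.1) and $E|Z_{\lambda_n}(g_0)|\le\|K\|_2\sqrt{\lambda_n}$, we have $M_n^*\le E\max_{r\in\Gamma_n}Y_r+C_\eta\sqrt{\lambda_n}$. Scaling by $r$, the inclusion $(\eta/r)Q\subset Q$ and (2.8) give

$$EY_r\le M_K(r^d\lambda_n)+\|K\|_2\sqrt{\lambda_n}\le M_n+\|K\|_2\sqrt{\lambda_n}=:s.$$

Apply (2.2) with $V=\varepsilon^2\lambda_n$, with $2U$ in place of $U$, and with $\ell=1+\log\#\Gamma_n\le2\log n$. It yields

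$$E\max_{r\in\Gamma_n}Y_r\le(1+\varepsilon)s+2\varepsilon\sqrt{\lambda_n\log n}+C_\varepsilon\log n.$$

Since $\log n=o(\lambda_n)$ by (2.14), and $\varepsilon$ is arbitrary, the proposition follows. □

We can now prove the main result.

THEOREM 3.3. – *Assume (K), (D) and (W), and use the notation (2.11) and (2.12).*

(a) *$\Delta_n/(G_n+M_n)\to1$ in probability.*

(b) *If (W′) holds, then almost surely*

$$\liminf_{n\to\infty}\frac{\Delta_n}{G_n+M_n}=1,\qquad \limsup_{n\to\infty}\frac{\Delta_n}{G_n+M_n^*}=\lim_{n\to\infty}\frac{\max_{m\in B(n)}\Delta_m}{G_n+M_n^*}=1.\tag{3.6}$$

(c) *If $\log n=O(\log a_n^{-1})$, then*

$$\lim_{n\to\infty}\frac{na_n^d\,\|f_n-\bar f_n\|_\infty}{\|K\|_2\sqrt{2\lambda_n\log a_n^{-d}}+M_K(\lambda_n)}=1\quad\text{a.s.}\tag{3.7}$$

*Proof.* – We may assume that $K$ has compact support, by the truncation at the end of the proof of Theorem 2.6. For (a) this uses Proposition 2.5, and for (b) and (c) it uses (2.16).

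Part (a) follows from Propositions 2.4 and 3.1 with $\Gamma=\{1\}$.

Assume (W′). For each $\varepsilon>0$ we have $e^{\varepsilon L_n}\ge\log^2n$ for large $n$. The bounds of Proposition 3.1 are then summable over all $n$, so the lower limit in (3.6) is at least $1$. By (a), some subsequence converges to $1$ almost surely. Hence the lower limit equals $1$.

By (2.8), $G_m+M_m^*\sim G_n+M_n^*$ uniformly in $m\in B(n)$. In view of Theorem 2.6, it remains for (b) to bound the block maxima from below. Let $B,p,q,b,\Gamma$ be as in the proof of that theorem, and let $\lambda$, $L=L_B$ and $T$ correspond to $(p,b,\Gamma)$.

For all but finitely many blocks, Proposition 3.1 shows that $\Delta_K(p,b,\Gamma)\ge(1-4\varepsilon)T$ outside an event of probability at most $e^{-L}$. Given $X_1,\dots,X_p$ for which this holds, fix $m\in B$ and $g=K_{t,a_m}$ with $|S_p(g)|>(1-5\varepsilon)T$. The increment $S_m(g)-S_p(g)$ is independent of $X_1,\dots,X_p$. Apply Theorem 2.1 to it for the classes $\{g\}$ and $\{-g\}$, with

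$$V=(q-p)\|f\|_\infty b^d\|K\|_2^2=o(\lambda),\qquad x=L.$$

Its absolute value exceeds $\varepsilon T$ with probability at most $2e^{-L}$. Thus

$$\Pr\Big\{\max_{m\in B}\Delta_m<(1-6\varepsilon)T\Big\}\le3e^{-L_B}.$$

Since $T\sim G_n+M_n^*$ for $n\in B$, (2.13) and the Borel–Cantelli lemma complete the proof of (b).

Under the hypothesis of (c), (W′) holds and Proposition 3.2 gives $G_n+M_n^*\sim G_n+M_n$. So (c) follows from (b). □

COROLLARY 3.4. – *Assume (K), (D) and (W′).*

(a) *The law (1.2) holds if and only if $M_n^*=o(\sqrt{\lambda_nL_n})$. It holds in probability if and only if $M_n=o(\sqrt{\lambda_nL_n})$.*

(b) *If $a_n=n^{-\alpha/d}$ for $n\ge2$, with $0<\alpha<1$, then (1.2) holds if and only if $M_K(\lambda)=o(\sqrt{\lambda\log\lambda})$ as $\lambda\to\infty$.*

(c) *Almost surely, $\|f_n-\bar f_n\|_\infty\to\|f\|_\infty\lim_{\lambda\to\infty}M_K(\lambda)/\lambda$.*

*Proof.* – If (1.2) holds, then $\max_{m\in B(n)}\Delta_m/G_n\to1$ a.s., and the last limit in (3.6) forces $M_n^*=o(G_n)$. The converse follows from (3.6) and $M_n\le M_n^*$. The statement in probability follows from Theorem 3.3(a).

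Part (b) follows from (3.7) and (2.8), because $L_n\asymp\log\lambda_n$ and $\lambda_{n+1}/\lambda_n\to1$.

In (c) the limit exists by (2.8). It is also the limit of $M_n^*/\lambda_n$, by Proposition 3.2 and (2.14). Since $G_n=o(\lambda_n)$ and $\|f_n-\bar f_n\|_\infty=\|f\|_\infty\Delta_n/\lambda_n$, (3.6) gives the result. □

By (2.10), the condition in (a) holds for every kernel of VC type. This recovers Theorem 3.3 of [9], apart from the trivial case $\|K\|_2=0$. The convergence of moment generating functions in [9, Corollary 3.4] also extends.

COROLLARY 3.5. – *Under (K), (D) and (W), $E\exp(s\Delta_n/(G_n+M_n))\to e^s$ for all real $s$.*

*Proof.* – Let $T_n=G_n+M_n$. Use the class $\{\pm K_{t,a_n}\}$ with $V=\lambda_n\|K\|_2^2=o(T_n^2)$. By (2.3), $E|\Delta_n-E\Delta_n|=o(T_n+E\Delta_n)$. Together with Theorem 3.3(a), this gives $E\Delta_n\sim T_n$. Now (2.1) shows that $E\exp(s\Delta_n/T_n)$ is bounded in $n$ for each $s$, and the result follows by uniform integrability. □

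## 4. The size of the second term

For a bounded, compactly supported Borel kernel, let $K_\delta^+(x)$ and $K_\delta^-(x)$ be the supremum and infimum of $K$ on $\{y:|y-x|<\delta\}$. These functions are semicontinuous. Put

$$\omega_K(\delta)=\|K_\delta^+-K_\delta^-\|_2.$$

PROPOSITION 4.1. – *For such a kernel there is a constant $C$ such that, for $\lambda\ge2$,*

$$M_K(\lambda,[1/2,1])\le C\sqrt\lambda\Big(1+\int_1^\lambda\frac{\omega_K(e^{-u})}{\sqrt u}\,du\Big).\tag{4.1}$$

*Proof.* – Restrict all functions to $I$. For $0<\delta<1$, choose a set $\mathcal N_\delta\subset Q\times[1/2,1]$ with at most $C\delta^{-d-1}$ elements, such that each $(t,r)\in Q\times[1/2,1]$ has some $(t',r')\in\mathcal N_\delta$ with $|(t-x)/r-(t'-x)/r'|<\delta$ on $I$.

Let $\delta_0=e^{-\lambda}/2$, and let $\mathcal H$ consist of the functions $(K^\pm_{\delta_0})_{t',r'}$ with $(t',r')\in\mathcal N_{\delta_0}$. Each $K_{t,r}$ lies between two members of $\mathcal H$ whose $L_1$ distance is at most $C\omega_K(e^{-\lambda})$. Hence

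$$M_K(\lambda,[1/2,1])\le E\max_{h\in\mathcal H}|Z_\lambda(h)|+C\lambda\,\omega_K(e^{-\lambda}).$$

The last term is bounded by the right side of (4.1), because $\omega_K$ is nondecreasing.

For $1\le u\le\lambda$ and $\delta=e^{-u}/2$, the brackets $[(K^-_{2\delta})_{t',r'},(K^+_{2\delta})_{t',r'}]$, $(t',r')\in\mathcal N_\delta$, cover $\mathcal H$. They have size at most $\omega_K(e^{-u})$ in $L_2$ of the uniform law on $I$. Also $\log\#\mathcal H\le C\lambda$. The bracketing numbers of $\mathcal H$ therefore satisfy

$$\sqrt{1+\log N_{[\,]}(s)}\le C\Big(1+\int_1^\lambda\mathbf 1\{\omega_K(e^{-u})\ge s\}\frac{du}{\sqrt u}\Big).$$

By the bracketing inequality [18, Theorem 2.14.2],

$$E\max_{h\in\mathcal H}\Big|\sum_{i\le k}\big(h(\xi_i)-Eh(\xi_1)\big)\Big|\le C\sqrt k\int_0^U\sqrt{1+\log N_{[\,]}(s)}\,ds.$$

Integrate the preceding bound in $s$ and use (2.9). □

Consequently, for compactly supported kernels satisfying (K), the law (1.2) holds under (D) and (W′) as soon as $\omega_K(\delta)=O((\log\delta^{-1})^{-\gamma})$ for some $\gamma>1/2$. If also $\log n=O(L_n)$, it is enough that

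$$\omega_K(\delta)=o\big((\log\delta^{-1}\,\log\log\delta^{-1})^{-1/2}\big).\tag{4.2}$$

We now construct kernels for which the second term matters. Fix a nonzero Lipschitz function $\phi$ that vanishes outside $Q$ and satisfies $0\le\phi\le1$, and fix $\kappa\ge1/2$. For $j\ge2$ put

$$h_j=j^{-3/2},\qquad s_j=\sum_{2\le i<j}h_i,\qquad c_j=j^{-1/4}(\log j)^{\kappa-1},\qquad \phi_j(x)=\phi\Big(\frac{x_1-s_j}{h_j},x_2,\dots,x_d\Big).$$

Given frequencies with $w_2\ge1$ and $w_{j+1}\ge8w_j$, define

$$H(x)=\sum_{j\ge2}c_j\phi_j(x)\cos(w_jx_1).\tag{4.3}$$

The terms are carried by non-overlapping slabs and $c_j\to0$. So $H$ is continuous and has compact support.

PROPOSITION 4.2. – *Let $q=\liminf_j w_{j+1}/w_j\in[8,\infty]$ and*

$$\psi(\lambda)=\frac{\sqrt\pi}{2\kappa}\,\|\phi\|_2\sqrt\lambda\,\Big(\frac23\log\lambda\Big)^\kappa.$$

*Then*

$$\cos\frac\pi{q-1}\le\liminf_{\lambda\to\infty}\frac{M_H(\lambda)}{\psi(\lambda)}\le\limsup_{\lambda\to\infty}\frac{M_H(\lambda)}{\psi(\lambda)}\le1.$$

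*Proof.* – Let $\zeta_j(t)$ be $Z_\lambda$ applied to the complex function $x\mapsto\phi_j(t-x)e^{-iw_jx_1}$, and let $\zeta_j=\zeta_j(0)$. The $j$-th term of (4.3) contributes $c_j\operatorname{Re}(e^{iw_jt_1}\zeta_j(t))$ to $Z_\lambda(H_{t,1})$. We have

$$E|\zeta_j|^2=\lambda h_j\|\phi\|_2^2,\qquad E|\zeta_j|\le2\lambda h_j.\tag{4.4}$$

Since $w_jh_j\to\infty$, the Riemann–Lebesgue lemma gives $E\zeta_j^2=o(\lambda h_j)$ as $j\to\infty$. The integrands are bounded by one. So when $j\to\infty$ and $\lambda h_j\to\infty$, the variable $\zeta_j/\sqrt{\lambda h_j}$ converges in law to a circular complex Gaussian variable, and it is bounded in $L_2$. Hence

$$E|\zeta_j|\sim\frac{\sqrt\pi}2\|\phi\|_2\sqrt{\lambda h_j},\qquad\text{uniformly for }\log^2\lambda\le j\le\lambda^{2/3}/\log\lambda.$$

Because $c_j\sqrt{h_j}=j^{-1}(\log j)^{\kappa-1}$, the sum of $c_jE|\zeta_j|$ over this range is asymptotic to $\psi(\lambda)$. The other indices contribute $o(\psi(\lambda))$: use the first relation in (4.4) for $j\le\lambda^{2/3}$ and the second for $j>\lambda^{2/3}$.

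Let $H^{(J)}$ be the part of (4.3) with $j\ge J$, where $J$ is fixed, and let $\delta=1/\lceil\lambda^3\rceil$. Then

$$E\sup_{t\in\delta Q}\Big|Z_\lambda(H^{(J)}_{t,1})-\sum_{J\le j\le\lambda^2}c_j\operatorname{Re}(e^{iw_jt_1}\zeta_j)\Big|=O(1).\tag{4.5}$$

Indeed, for $j\le\lambda^2$ we have $h_j\ge\delta$. The differences $|\phi_j(t-x)-\phi_j(-x)|$, $t\in\delta Q$, are at most $C\delta/h_j$ and vanish outside one set of volume $Ch_j$. Each such $j$ therefore contributes at most $C\lambda\delta$. The sum of the terms with $j>\lambda^2$ is bounded, and its translates by $t\in\delta Q$ vanish outside one set of volume $C/\lambda$.

For the upper bound, cover $Q$ by $\delta^{-d}$ translates of $\delta Q$. By stationarity, (4.5) and (2.2),

$$M_{H^{(J)}}(\lambda)\le(1+o(1))\psi(\lambda)+C\|H^{(J)}\|_2\sqrt{\lambda\log\lambda},$$

with $C$ independent of $J$. The function $H-H^{(J)}$ is Lipschitz, so it contributes $O(\sqrt\lambda)$ by (4.1). Since $\kappa\ge1/2$ and $\|H^{(J)}\|_2\to0$, letting $J\to\infty$ gives the upper bound.

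For the lower bound we align the phases, as in Sidon's classical argument for lacunary series. Take $3<q'<q$ and $\gamma=\pi/(q'-1)$. The set of $t_1$ for which $\operatorname{Re}(e^{iw_jt_1}\zeta_j)\ge|\zeta_j|\cos\gamma$ contains closed intervals of length $2\gamma/w_j$, repeated with period $2\pi/w_j$. If $w_{j+1}\ge q'w_j$, then $2\gamma/w_j\ge(2\pi+2\gamma)/w_{j+1}$. So each interval of rank $j$ contains one of rank $j+1$.

For large $\lambda$, the interval $[0,\delta]$ contains an interval of rank $\lceil\log^2\lambda\rceil$, because $w_j\ge8^{j-2}$. One point $t_1\in[0,\delta]$ therefore serves for all $\log^2\lambda\le j\le\lambda^2$. By (4.5) with $J=2$,

$$M_H(\lambda)\ge(\cos\gamma-o(1))\psi(\lambda).$$

Let $q'\to q$. □

For small $\beta>0$, we can add a compactly supported Lipschitz function to $\beta H$ so as to obtain a continuous probability density $K$. By (4.1), $M_K=\beta M_H+O(\sqrt\lambda)$. Take $w_j=2^{j^2}$ and $a_n=n^{-\alpha/d}$ with $0<\alpha<1$. If $\kappa=1/2$, Theorem 3.3(c) gives, for every bounded density $f$,

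$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\|f_n-\bar f_n\|_\infty=\|f\|_\infty^{1/2}\Big(\|K\|_2+\beta\|\phi\|_2\sqrt{\frac{\pi(1-\alpha)}{3\alpha}}\Big)\quad\text{a.s.}\tag{4.6}$$

Thus the limit exceeds the one in (1.2) and depends on the bandwidth exponent. If $\kappa>1/2$, the rate itself changes to $(\log n)^\kappa/\sqrt{na_n^d}$.

The same family shows that $o$ cannot be replaced by $O$ in (4.2). Take $\kappa=1/2$ and $w_j=8^j$, and let $J=\lfloor\log\delta^{-1}/(2\log8)\rfloor$. The function $H-H^{(J)}$ has Lipschitz constant $O(\delta^{-1/2})$. Since the $c_j$ decrease, the squared $L_2$ norm of $x\mapsto\sup_{|y-x|<\delta}|H^{(J)}(y)|$ is at most $C(\delta+\sum_{j\ge J}c_j^2h_j)$. Therefore

$$\omega_H(\delta)^2=O\big(1/(J\log J)\big).$$

Yet (1.2) fails for the corresponding $K$ when $a_n=n^{-\alpha/d}$, by Proposition 4.2 and Corollary 3.4(b).

Finally, we show that the condition on the bandwidths in Theorem 3.3(c) cannot be weakened for strictly decreasing sequences. Two different envelopes are thus needed in (3.6). The next result applies, for instance, to $a_n=\exp(-\sqrt{\log n})$.

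PROPOSITION 4.3. – *Assume (D) and (W′). Suppose that $a_n$ is strictly decreasing and that $\liminf_n L_n/\log n=0$. Then there is a continuous, compactly supported probability density $K$ with $M_K(\lambda)=O(\sqrt\lambda)$ such that, almost surely,*

$$\liminf_{n\to\infty}\Delta_n/G_n=1,\qquad \limsup_{n\to\infty}\Delta_n/G_n=\infty.$$

*Proof.* – For positive integers $w$, let $e_w(x)=\phi(x)\cos(wx_1)$. Expand $\cos(w(t_1-x_1))$, and write each of $\cos wx_1$ and $\sin wx_1$ as a difference of two functions with values in $[0,1]$. Lemma 2.2 and (4.1) give

$$M_{e_w}(\lambda)\le4M_\phi(\lambda)\le C\sqrt\lambda$$

uniformly in $w$. So $H_y=\sum_wy_we_w$ satisfies $M_{H_y}(\lambda)=O(\sqrt\lambda)$ for every $y\in\ell^1$.

Next, let $\Gamma\subset[1/2,1]$ have $k\ge16$ elements, with $\log k\le\lambda$. We claim that

$$\sup_wM_{e_w}(\lambda,\Gamma)\ge c\sqrt{\lambda\log k}.\tag{4.7}$$

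This is a Sudakov type bound, which we obtain by the familiar route through Fano's inequality. Put $g_r=(e_w)_{0,r}$ and $c_0=2^{-d-2}\|\phi\|_2^2$. By the Riemann–Lebesgue lemma, we can fix $w$ so large that $\int g_r^2-\int g_rg_{r'}\ge c_0$ for all $r\ne r'$ in $\Gamma$.

Let $\theta=\frac12\sqrt{\lambda^{-1}\log k}$, and let $P_r$ be the law of the Poisson process with intensity $\mu_r=\lambda(1+\theta g_r)\,dx$ on $I$. Its relative entropy with respect to the process of intensity $\lambda$ is at most $\lambda\theta^2\int g_r^2\le\frac14\log k$. Let $\hat r$ maximize $\sum_{x\in\Pi}g_{r'}(x)-\lambda\int g_{r'}$ over $r'\in\Gamma$. Fano's inequality gives

$$\frac1k\sum_{r\in\Gamma}P_r\{\hat r=r\}\le\frac{\frac14\log k+\log2}{\log k}\le\frac12.$$

So $P_r\{\hat r\ne r\}\ge1/2$ for some $r$. On this event, $2\max_{r'}|Z_{\mu_r}(g_{r'})|\ge c_0\lambda\theta$. Since $\mu_r\le2\lambda\,dx$, Lemma 2.2 and (2.8) give

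$$c_0\lambda\theta/4\le M_{e_w}(2\lambda,\Gamma)\le2M_{e_w}(\lambda,\Gamma),$$

which proves (4.7).

Now let $m\to\infty$ along a sequence on which $L_m=o(\log m)$. The integers in $[m/2,m]$ meet $O(\log^4m)$ blocks. So some $n\in[m/2,m]$ has $\#\Gamma_n\ge\sqrt m$, the bandwidths being distinct. Also $L_n\le L_m$, and $\log\#\Gamma_n\le\lambda_n$ by (2.14). By (4.7), the continuous seminorms

$$y\longmapsto M_{H_y}(\lambda_n,\Gamma_n)/\sqrt{\lambda_nL_n}$$

are not uniformly bounded on the unit ball of $\ell^1$. By the Banach–Steinhaus theorem they are unbounded at some $y$ with $\|y\|_1\le1/2$.

Normalize $\phi+H_y\ge\phi/2$ to a probability density $K$. Since $M_\phi(\lambda,[1/2,1])=O(\sqrt\lambda)$, we have $M_K(\lambda)=O(\sqrt\lambda)$ and $\limsup M_n^*/G_n=\infty$. Apply (3.6). □

*Remark 4.4.* – The limit in Corollary 3.4(c) can be positive. Let $K=\mathbf 1_O$, where $O$ is open and dense in $(0,1)^d$ and $|O|\le1/2$. A finite intersection of dense open sets is dense. So there is $t$, arbitrarily close to the center $t_0$ of $Q$, such that $t-O$ contains all the Poisson points of $t_0-(0,1)^d$. This gives $M_K(\lambda)\ge\lambda(1-|O|)$. Comparison with $\mathbf 1_Q$ gives the reverse inequality up to $O(\sqrt\lambda)$. Hence, under (D) and (W′),

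$$\|f_n-\bar f_n\|_\infty\to(1-|O|)\|f\|_\infty\quad\text{a.s.}$$

*Remark 4.5.* – Some condition on $K$ at infinity is unavoidable. If $K=\mathbf 1_O$, where $O$ is open and dense in $\mathbf R^d$ and has finite volume, the same argument gives $\sup_tf_n(t)=a_n^{-d}$ for every sample. Then $\Delta_n\sim n$, whereas $G_n+M_{K^R}(\lambda_n)=o(n)$ for each fixed $R$.
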